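\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\setdefaultenum{(i)}{}{}{}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\def\A{\mathcal{A}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\CVaR{\operatorname{CVaR}_\alpha}
\def\Rem{\operatorname{Rem}}

\title{The Cost of a Small Nontraded Risk under a CVaR Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a small nontraded risk costs a continuous-time investor whose terminal Conditional Value-at-Risk (CVaR) limit binds. If the risk has volatility $\beta$, the classical answers are order $\beta^2$ for smooth preferences and order $\beta$ for kinked ones. We show that neither applies. In a Black--Scholes market, for a class of convex objectives containing the linear--quadratic and CARA criteria, the cost is asymptotic to $K\beta/(\theta\sqrt{2\log(1/\beta)})$, where $\theta$ is the Sharpe ratio. The constant $K$ is strictly positive and is given by a one-dimensional control problem for martingales confined to a widening interval. The logarithm arises because the investor moves endowment shocks onto rare market events, and can do so until a time of order $1/\log(1/\beta)$ before maturity. For the linear--quadratic criterion, the optimal strategy changes by $\beta^{1/2+o(1)}$ in $L^2$. If the endowment is unobserved during a final period of fixed length, the cost is of order $\beta$, with an explicit constant.
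\end{abstract}

\vspace{0.5em}
\noindent\textbf{Keywords:} Conditional Value-at-Risk; Nontraded endowment; Order of risk aversion; Incomplete markets; Asymptotic analysis

\vspace{0.5em}
\noindent\textbf{JEL Classification:} G11; D81; C61

\section{Introduction}\label{sec:introduction}

Most investors carry some risk that they cannot trade, and a basic question is what such a risk costs when it is small. For a smooth utility function, the premium for a centered risk of size $\beta$ is of order $\beta^2$ \cite{pratt}. At a kink it is of order $\beta$, which Segal and Spivak \cite{segal} call first-order risk aversion. The quadratic law extends to dynamic trading. Henderson and Hobson \cite{hendersonhobson} and Henderson \cite{henderson} obtained it in basis-risk models. Kramkov and S\^irbu \cite{kramkov} proved it in semimartingale markets, for twice differentiable utilities whose relative risk aversion is bounded away from zero and infinity.

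Institutions also face explicit limits on tail risk. Hu, Pesenti and Shi \cite{hps} establish existence and strong duality for portfolio problems that combine a terminal Conditional Value-at-Risk (CVaR) constraint with a nontraded endowment. Their experiments show a strong interaction between the two. An endowment that adds about $6\%$ to the variance of the Merton portfolio nearly doubles the Lagrange multiplier, from $0.072$ to $0.140$. This raises the question of the order of the cost of a small nontraded risk when the CVaR limit binds.

One might expect the answer $\beta$. The Lagrangian has a kink at the Value-at-Risk level, and optimal wealth sits on that kink with positive probability. The investor, however, has a remedy, even when the endowment is independent of the stock. She can spend an endowment gain on a far out-of-the-money call, and cover a loss by writing a far out-of-the-money put. These claims pay only when the market moves enough to take her wealth off the kink, where a small change is almost harmless.

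The remedy needs time. With Sharpe ratio $\theta$ and remaining time $\tau$, a move of size $x$ in the logarithm of the state-price density has probability about $\exp(-x^2/(2\theta^2\tau))$. An amount $\beta$ can be exchanged for a \emph{small} payoff on that event only if this probability is much larger than $\beta$. Shocks that arrive within a time of order $1/\log(1/\beta)$ of maturity therefore cannot be removed for free, and their size is $\beta/\sqrt{\log(1/\beta)}$. In this paper we prove that this mechanism determines the cost exactly.

\paragraph{Contributions.}
Write $p^\star(\beta)$ for the constrained optimal cost. We obtain three results.

First, Theorem~\ref{thm:main} shows that
\begin{equation}\label{eq:intro}
p^\star(\beta)-p^\star(0)\sim \frac{K\,\beta}{\theta\sqrt{2\log(1/\beta)}},\qquad\beta\downarrow0,
\end{equation}
and identifies the constant $K\in(0,\infty)$. The theorem allows running costs, for which no closed-form solution is available even at $\beta=0$. It requires the upper position limit to be slack at $\beta=0$, which we verify for linear--quadratic and CARA investors whenever that limit is large enough. The proof constructs nearly optimal strategies that use only bounded long positions in the stock.

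Second, Corollary~\ref{cor:strategy} measures the response of the optimizer. For strongly convex running costs, the optimal strategy moves by $\beta^{1/2+o(1)}$ in $L^2$. Every absolute moment of order at least two of the change in terminal wealth is $\beta^{1+o(1)}$. Large adjustments on rare events are thus a feature of the true optimizer, and not only of our construction.

Third, Theorem~\ref{thm:delay} shows that the logarithmic saving depends on observing the endowment up to maturity. If its last valuation takes place at $T-\ell$, the cost is asymptotic to an explicit positive multiple of $\beta\sqrt\ell$.

Several ingredients have precedents. In complete markets, a flat region of the optimal payoff under shortfall constraints appears in \cite{basak,wei,chen}, and Armstrong and Brigo \cite{armstrong} show how payoffs on extreme events can defeat such constraints. Duality for nonsmooth utilities in incomplete markets is developed in \cite{bouchard}. Matching a primal construction with an orthogonal perturbation of the dual optimizer is the method of \cite{henderson,kramkov}, but their expansions rest on smoothness that fails here. Our limit problem is related to the singular control problem of Bather and Chernoff \cite{bather}, and its duality is the one between transaction costs and martingales in a bid--ask spread \cite{jouini}. To our knowledge, neither the rate in \eqref{eq:intro} nor its constant has appeared before.

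Section~\ref{sec:setup} sets up the model, and Section~\ref{sec:base} analyzes the optimizer at $\beta=0$. Section~\ref{sec:limit} defines $K$ through the limit problem. Section~\ref{sec:asymptotics} proves the expansion, Section~\ref{sec:delay} treats delayed valuation, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Market Model and the Cost of Nontraded Risk}\label{sec:setup}

We use the market of \cite[Section~5]{hps}. Let $B$ and $B^\perp$ be independent Brownian motions on $[0,T]$. Let $\mathbb F=\{\F_t\}$ be their augmented filtration, and $\mathbb F^B$ that of $B$. The interest rate is zero, the stock satisfies $dS_t=S_t(\mu\,dt+\sigma\,dB_t)$ with $\mu,\sigma>0$, and $\theta:=\mu/\sigma$.

We record a position by $\varphi_t$, equal to $\sigma$ times the dollar amount in the stock. The admissible set $\A$ consists of the $\mathbb F$-predictable processes with values in $A=[\underline a,\overline a]$, where $\underline a<0<\overline a$. We write $\|\varphi\|_{\mathbb F}^2=\E\int_0^T\varphi_t^2\,dt$. With $\widehat B_t:=B_t+\theta t$, wealth and cost are
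\[
W_t^{\varphi,\beta}=w_0+\int_0^t\varphi_u\,d\widehat B_u+\beta B_t^\perp,
\qquad
J_\beta(\varphi)=\E\left[\int_0^Tf(\varphi_t)\,dt+g(W_T^{\varphi,\beta})\right].
\]
For $\alpha\in(0,1)$, we use the representation \cite{rockafellar}
\begin{equation}\label{eq:RU}
\CVaR(-V)=\min_{k\in\R}\left\{-k+\frac{\E[(k-V)^+]}{1-\alpha}\right\},
\end{equation}
whose minimizers are the $k$ with $\P(V<k)\le1-\alpha\le\P(V\le k)$. The investor solves
\begin{equation}\label{eq:P}
p^\star(\beta):=\inf\left\{J_\beta(\varphi):\varphi\in\A,\ \CVaR(-W_T^{\varphi,\beta})\le c\right\}.\tag{$\mathrm P_\beta$}
\end{equation}
The cost of the nontraded risk is $p^\star(\beta)-p^\star(0)$. The next two assumptions hold throughout.

\begin{assumption}[Costs]\label{ass:cost}
The functions $f,g\in C^2(\R)$ are convex, $f'(0)=0$, $g'<0$, and $g''(w)\le Ce^{C|w|}$ for some $C$.
\end{assumption}

\begin{assumption}[Binding limit]\label{ass:binding}
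Holding cash is strictly feasible at $\beta=0$, that is, $c>-w_0$. Moreover, $p^\star(0)>\inf_{\A}J_0$.
\end{assumption}

\begin{remark}\label{rmk:examples}
A linear term in $f$ can be moved into $g$, because $\E[W_T^{\varphi,\beta}]=w_0+\theta\,\E\int_0^T\varphi_t\,dt$. The linear--quadratic criterion of \cite{hps} is thus
\[
f(a)=\tfrac\gamma2a^2,\qquad g(w)=w_0-w,
\]
up to the constant $\gamma\beta^2T/2$, which affects none of our results. The CARA criterion is $f=0$ and $g(w)=e^{-\gamma w}$.
\end{remark}

We take two facts from \cite[Section~3]{hps}. Problem \eqref{eq:P} has an optimizer whenever it is feasible. If it is strictly feasible, there is $\lambda\ge0$ such that every optimizer minimizes $J_\beta(\varphi)+\lambda\CVaR(-W_T^{\varphi,\beta})$ over $\A$, and meets the constraint with equality if $\lambda>0$.

At $\beta=0$, projecting a strategy on $\mathbb F^B$ replaces terminal wealth by its conditional expectation given $\F_T^B$. By Jensen's inequality, this increases neither cost nor CVaR. We fix an $\mathbb F^B$-predictable optimizer $\varphi^\star$ of $(\mathrm P_0)$ and write $W:=W^{\varphi^\star,0}$. The letter $C$ denotes constants that may change from line to line.

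\section{The Complete-Market Optimizer}\label{sec:base}

This section introduces the marginal value of wealth $Y$. We show that $W_T$ has an atom at the Value-at-Risk level, and that $Y$ follows the state-price density on the way to that atom.

\subsection{Optimality Conditions}

\begin{proposition}[Marginal value of wealth]\label{prop:foc}
Let $k$ minimize \eqref{eq:RU} for $V=W_T$. There are $\lambda>0$ and an $\F^B_T$-measurable $H$ with
\begin{equation}\label{eq:H}
\one_{\{W_T<k\}}\le H\le\one_{\{W_T\le k\}},\qquad\E[H]=1-\alpha,\qquad-\E[HW_T]=(1-\alpha)c,
\end{equation}
such that the following holds. Set
\[
\kappa:=\frac\lambda{1-\alpha},\qquad Y_t:=\E[-g'(W_T)+\kappa H\mid\F_t]>0,\qquad dY_t=Z_t\,dB_t.
\]
Then, $dt\otimes d\P$-a.e., $\theta Y+Z-f'(\varphi^\star)$ lies in the normal cone of $A$ at $\varphi^\star$, and
\begin{equation}\label{eq:signs}
\varphi^\star\ge0,\qquad0\le f'(\varphi^\star)\le\theta Y+Z\le\theta Y.
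\end{equation}
\end{proposition}

\begin{proof}
The multiplier exists and is positive by Assumption~\ref{ass:binding}. The functional $V\mapsto\CVaR(-V)$ is convex and continuous on $L^2(\F_T^B)$. Its subgradients at $W_T$ are the variables $-H/(1-\alpha)$ with $H$ as in \eqref{eq:H}. By the sum and chain rules, there is such an $H$ for which $\varphi^\star$ minimizes $J_0(\varphi)-\kappa\E[HW_T^{\varphi,0}]$ over the $\mathbb F^B$-predictable elements of $\A$. For bounded $\mathbb F$-predictable $\psi$,
\begin{equation}\label{eq:pairing}
\E\left[Y_T\int_0^T\psi\,d\widehat B\right]=\E\int_0^T\psi\,e\,dt,\qquad e:=\theta Y+Z.
\end{equation}
Differentiating toward any other such strategy $\varphi$ gives $\E\int_0^T(f'(\varphi^\star)-e)(\varphi-\varphi^\star)\,dt\ge0$. This is the normal cone condition.

We next show that $\varphi^\star Z\le0$, using the monotonicity argument for forward--backward equations \cite{hupeng}. Fix $t$. On an enlarged space, let $\bar B$ be a Brownian motion that is independent of $B$ on $[0,t]$ and has the same increments afterward. Let $\bar\varphi,\bar W,\bar Y,\bar e$ be the corresponding functionals of $\bar B$. It\^o's formula gives
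\[
(W_t-\bar W_t)(Y_t-\bar Y_t)
=\E_t\left[(W_T-\bar W_T)(Y_T-\bar Y_T)-\int_t^T(\varphi^\star-\bar\varphi)(e-\bar e)\,du\right],
\]
where $\E_t$ conditions on both paths up to $t$. The first term is nonpositive, since $-Y_T$ is a subgradient of $g+\kappa(k-\cdot)^+$ at $W_T$. The integrand is nonnegative by the normal cone condition. The left side is therefore nonpositive, and it involves two independent copies of $(W_t,Y_t)$. Hence any two points $(w,y)$, $(\bar w,\bar y)$ in the support of $(W_t,Y_t)$ satisfy $(w-\bar w)(y-\bar y)\le0$. For $s<t$, it follows that
\[
0\ge\operatorname{Cov}(W_t,Y_t\mid\F_s)
=\E\left[\int_s^t\varphi^\star Z\,du+\theta(Y_t-Y_s)\int_s^t\varphi^\star\,du\;\Big|\;\F_s\right].
\]
The last term has $L^1$ norm at most $C(t-s)\|Y_t-Y_s\|_2$. Summing over fine partitions of $[s,t]$ yields $\E[\one_G\int_s^t\varphi^\star Z\,du]\le0$ for all $G\in\F_s$. Thus $\varphi^\star Z\le0$ a.e.

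Where $\varphi^\star<0$, we would have both $e\le f'(\varphi^\star)\le0$ and $e\ge\theta Y>0$, so this set is null. Where $\varphi^\star=0$, we have $e=0$. Where $\varphi^\star>0$, we have $e\ge f'(\varphi^\star)\ge0$ and $Z\le0$. This proves \eqref{eq:signs}.
\end{proof}

The marginal values on the two sides of the kink are
\[
y_-:=-g'(k),\qquad y_+:=-g'(k)+\kappa.
\]
On $\{W_T>k\}$ we have $Y_T\le y_-$, and on $\{W_T<k\}$ we have $Y_T\ge y_+$. Therefore
\begin{equation}\label{eq:kink}
y_-<Y_T<y_+\quad\Longrightarrow\quad W_T=k\quad\Longrightarrow\quad Y_T=y_-+\kappa H.
\end{equation}

Our last assumption leaves room to add small positions to $\varphi^\star$.

\begin{assumption}[Slack position limit]\label{ass:slack}
The essential supremum of $\varphi^\star$ is less than $\overline a$.
\end{assumption}

\begin{proposition}\label{prop:slack}
For the linear--quadratic and CARA criteria, Assumption~\ref{ass:slack} holds if $\overline a>\theta y_+/(\gamma y_-)$. The right side is bounded by a constant that does not depend on $A$.
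\end{proposition}

With the multiplier $0.072$ reported in \cite{hps}, the condition asks that the investor be allowed to hold more than $0.976$ dollars of stock, against an initial wealth of one dollar.

\begin{proof}
In the linear--quadratic case, $y_-=1$ and $Y\le y_+$, so \eqref{eq:signs} gives $\gamma\varphi^\star\le\theta y_+$.

In the CARA case, $\varphi^\star$ minimizes $\E[\tilde g(W_T^{\varphi,0})]$ over $\A$, where $\tilde g=g+\kappa(k-\cdot)^+$. Among all payoffs of price $w_0$, the minimizer is the one whose marginal value is proportional to the state-price density. The function $\log(-\tilde g')$ decreases at rate at least $\gamma y_-/y_+$. That payoff is therefore a nondecreasing function of $\widehat B_T$ with Lipschitz constant $\theta y_+/(\gamma y_-)$. Its replicating strategy takes values in $[0,\theta y_+/(\gamma y_-)]$, so it is admissible, and it equals $\varphi^\star$ by strict convexity.

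Comparing $\varphi^\star$ with the zero strategy gives $\lambda(c+w_0)\le J_0(0)-\inf_\A J_0$. This is at most $\theta^2T/(2\gamma)$ in the first case and $e^{-\gamma w_0}$ in the second. Since $y_+/y_-=1+\kappa/y_-$, it remains to bound $k$ from above in the CARA case. The inequality $\E[e^{-\gamma W_T}]\le e^{-\gamma w_0}$ bounds the price of $W_T^-$, and hence that of $W_T^+$. As $\P(W_T\ge k)\ge\alpha$, this bounds $k$.
\end{proof}

From now on, Assumption~\ref{ass:slack} is also in force. Then $\theta Y+Z=f'(\varphi^\star)$, so
\begin{equation}\label{eq:Y}
dY_t=-\vartheta_tY_t\,dB_t,\qquad\vartheta_t:=\theta-\frac{f'(\varphi_t^\star)}{Y_t}\in[0,\theta].
\end{equation}
Let $\varphi\in\A$ and $\Delta:=W_T^{\varphi,\beta}-W_T$. Since $Y_T$ is independent of $B^\perp$, \eqref{eq:pairing} gives $\E[Y_T\Delta]=\E\int_0^Tf'(\varphi^\star)(\varphi-\varphi^\star)\,dt$. Consequently,
\begin{equation}\label{eq:identity}
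J_\beta(\varphi)-p^\star(0)=\kappa\E[H\Delta]+\Rem_\beta(\varphi),
\end{equation}
where
\begin{align*}
\Rem_\beta(\varphi):={}&\E\int_0^T\bigl(f(\varphi)-f(\varphi^\star)-f'(\varphi^\star)(\varphi-\varphi^\star)\bigr)dt\\
&+\E\bigl[g(W_T+\Delta)-g(W_T)-g'(W_T)\Delta\bigr]\ \ge\ 0.
\end{align*}

\subsection{The Atom at the Value-at-Risk}

For $s\le t$ and $x\ge0$, define the state-price density and a family of nested intervals by
\[
\xi_{s,t}:=\exp\left(-\theta(B_t-B_s)-\tfrac12\theta^2(t-s)\right),\qquad I_x:=[y_-e^x,\;y_+e^{-x}].
\]
The first part of the next proof is the observation that a martingale with bounded volatility cannot end with a gap in its support; compare \cite{ankirchner}.

\begin{proposition}[Existence of the atom]\label{prop:atom}
We have $\P(y_-<Y_T<y_+)>0$. In particular, $\P(0<H<1)>0$ and
\begin{equation}\label{eq:straddle}
\P(W_T<k)<1-\alpha<\P(W_T\le k).
\end{equation}
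Moreover, $\P(W_T\ne k\mid\F_t)>0$ a.s.\ for every $t<T$.
\end{proposition}

\begin{proof}
Suppose that $Y_T\notin(y_-,y_+)$ a.s. Since $0<\E[H]<1$, both $\{Y_T\le y_-\}$ and $\{Y_T\ge y_+\}$ have positive probability. As $Y$ is continuous and $Y_0$ is constant, $\P(y_-<Y_t<y_+)>0$ for some $t<T$. After time $t$, the increments of $Y$ are a time change of a Brownian motion independent of $\F_t$. By \eqref{eq:Y}, the clock runs at rate at most $\theta^2y_+^2$ while $Y\in(y_-,y_+)$. A Brownian motion started in this interval stays there for time $\theta^2y_+^2T$ with positive probability, which is a contradiction. Now \eqref{eq:straddle} follows from \eqref{eq:H} and \eqref{eq:kink}.

On the event $\{\P(W_T=k\mid\F_t)=1\}$, we have $W=k$ on $[t,T]$, because $W$ is a risk-neutral martingale. There $\varphi^\star=0$ after $t$, so $Y_T=Y_t\xi_{t,T}$, while $Y_T\le y_+$. Since $\xi_{t,T}$ is unbounded and independent of $\F_t$, the event is null.
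\end{proof}

We shall need to compare $Y$ with $\xi$ on events of exponentially small probability. The exceptional event in the next result is small enough for this.

\begin{proposition}[Tracking the state-price density]\label{prop:tracking}
Let $\varepsilon>0$. For $s<T$ close enough to $T$, there is an event $D_s$ with $\P(D_s)\le\exp(-(T-s)^{-2})$ outside which
\[
Y_s\xi_{s,t}\in I_{2\varepsilon}\ \text{ for all }t\in[s,T]
\quad\Longrightarrow\quad
\bigl|\log Y_T-\log(Y_s\xi_{s,T})\bigr|<\varepsilon.
\]
\end{proposition}

\begin{proof}
Take $\theta^2(T-s)\le\min\{\varepsilon,1/4\}$, and let $\rho:=\inf\{t\ge s:Y_t\notin I_\varepsilon\}\wedge T$. Let $\tau\ge s$ be a stopping time, and work on $\{\tau<\rho\}$. By \eqref{eq:kink}, \eqref{eq:Y} and the exponential martingale inequality,
\[
\pi:=\P(W_T\ne k\mid\F_\tau)\le\P\bigl(|\log(Y_T/Y_\tau)|\ge\varepsilon\mid\F_\tau\bigr)
\le2\exp\left(-\frac{\varepsilon^2}{8\theta^2(T-s)}\right).
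\]
We may assume $\pi\le1/2$. From $(1-\pi)|W_\tau-k|^4\le\E[|W_T-W_\tau|^4\mid\F_\tau]\le C$ we get $\E[|W_T-k|^4\mid\F_\tau]\le C$. The Cauchy--Schwarz inequality then gives $\E[|W_T-k|^2\mid\F_\tau]\le C\sqrt\pi$.

Put $v^2:=\E[\int_\tau^T(\varphi^\star)^2dt\mid\F_\tau]$. The centered variable $\int_\tau^T\varphi^\star dB$ differs from $W_T-k-\theta\int_\tau^T\varphi^\star dt$ by an $\F_\tau$-measurable term. Hence $v\le C\pi^{1/4}+\theta\sqrt{T-s}\,v$, and so $v^2\le C\sqrt\pi$.

Before $\rho$ we have $0\le\theta-\vartheta\le C\varphi^\star$. The martingale $M:=\int_s^{\cdot\wedge\rho}(\theta-\vartheta)\,dB$ therefore satisfies, for all $\tau$,
\[
\E[\langle M\rangle_T-\langle M\rangle_\tau\mid\F_\tau]\le b^2:=C\exp\left(-\frac{\varepsilon^2}{16\theta^2(T-s)}\right).
\]
By Doob's inequality, after any stopping time $M$ moves by $2b$ with conditional probability at most $1/4$. We iterate, as in the John--Nirenberg inequality. The event $D_s:=\{\sup|M|\ge\varepsilon/2\}$ has probability at most $4^{-\lfloor\varepsilon/(4b)\rfloor}$, which is below $\exp(-(T-s)^{-2})$ for $s$ near $T$. Outside $D_s$, for $t\in[s,\rho]$,
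\[
\left|\log\frac{Y_t}{Y_s\xi_{s,t}}\right|=\left|M_t+\frac12\int_s^t(\theta^2-\vartheta^2)\,du\right|<\varepsilon.
\]
If $Y_s\xi_{s,\cdot}$ stays in $I_{2\varepsilon}$, then $Y_\rho$ is interior to $I_\varepsilon$. This forces $\rho=T$ and proves the claim.
\end{proof}

\section{The Limit Problem}\label{sec:limit}

\subsection{Martingale Formulation}

Let $X$ be a standard Brownian motion with its natural filtration $\{\F^X_s\}$. Martingales in this section refer to that filtration, and are therefore continuous. For $y\in(y_-,y_+)$, put $d=d(y):=\min\{\log(y/y_-),\log(y_+/y)\}$ and
\begin{equation}\label{eq:Psi}
\Psi(y):=\sup\left\{\E[M_{d^2}X_{d^2}]:\ M\text{ is a martingale},\ M_0=y,\ M_s\in I_{\sqrt{d^2-s}}\text{ for }s\le d^2\right\}.
\end{equation}
Set $\Psi=0$ outside $(y_-,y_+)$. This function depends on the model only through $y_-$ and $y_+$. The constant in \eqref{eq:intro} is
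\begin{equation}\label{eq:K}
K:=\E[\Psi(Y_T)].
\end{equation}
Let $\Phi$ be the standard normal distribution function, and let $\Gamma(v):=\Phi'(\Phi^{-1}(v))$, with $\Gamma(0)=\Gamma(1)=0$.

\begin{proposition}[Explicit bounds]\label{prop:bounds}
For $y\in(y_-,y_+)$ and $0<x<d(y)$,
\[
x\,|I_x|\,\Gamma\left(\frac{y-y_-e^x}{|I_x|}\right)\le\Psi(y)\le\kappa\,d(y)\,\Gamma\left(\frac{y-y_-}\kappa\right),
\]
where $|I_x|$ is the length of $I_x$. Consequently, $0<K<\infty$.
\end{proposition}

\begin{proof}
The largest covariance between a standard normal variable and a $[0,1]$-valued variable of mean $v$ is $\Gamma(v)$, and it is attained by the indicator of an upper tail. Keeping only the terminal constraint in \eqref{eq:Psi} gives the upper bound. For the lower bound, let $M_{d^2}$ be the upper or lower endpoint of $I_x$, according to whether $X_{d^2}-X_{d^2-x^2}$ exceeds a threshold chosen to make its mean $y$. The last claim follows from Proposition~\ref{prop:atom}.
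\end{proof}

Both halves of the main proof will use a fixed horizon $R$. We take
\begin{equation}\label{eq:R}
C_0:=\frac4{y_-}\max_Af'',\qquad x_*:=\log\frac{4y_+}{y_-}+2C_0+1,\qquad R:=2x_*^2.
\end{equation}
In this section we use only that $\sqrt R\ge\log(y_+/y_-)$.

\begin{proposition}[Martingales with a margin]\label{prop:margin}
Let $y\in(y_-,y_+)$ and $\varepsilon>0$. There are a neighborhood $U$ of $y$, numbers $\nu>0$ and $s_*\in(0,R)$, and a bounded martingale $N$ vanishing on $[0,s_*]$, such that $\E[N_RX_R]\ge\Psi(y)-\varepsilon$ and
\begin{equation}\label{eq:margin}
y',\ y'+N_s\in I_{\sqrt{R-s}+3\nu}\qquad\text{for all }y'\in U,\ s\in[s_*,R].
\end{equation}
In particular, $\Psi$ is lower semicontinuous.
\end{proposition}

\begin{proof}
Let $M$ be $\varepsilon/2$-optimal in \eqref{eq:Psi}. For small $\eta>0$, put $s_*:=R-d^2+\eta$ and $N_s:=M_{(s-s_*)^+}-y$, with $M$ driven by the increments of $X$ after $s_*$. Then $\E[N_RX_R]=\E[M_{d^2-\eta}X_{d^2-\eta}]\ge\Psi(y)-\varepsilon$ if $\eta$ is small enough. For $s\ge s_*$, both $y$ and $y+N_s$ lie in $I_{\sqrt{R-s+\eta}}$. With $4\nu:=\sqrt{R+\eta}-\sqrt R$, this interval is contained in $I_{\sqrt{R-s}+4\nu}$. Thus \eqref{eq:margin} holds for $y'$ near $y$. For such $y'$, the restriction of $y'+N$ to $[R-d(y')^2,R]$ is feasible in \eqref{eq:Psi} after a time shift. Hence $\Psi(y')\ge\Psi(y)-\varepsilon$.
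\end{proof}

\subsection{Dual Formulation}

A \emph{schedule} $r$ consists of times $0=s_0<\dots<s_n=R$ and $\F^X_{s_j}$-measurable variables $r_j$, bounded for $j<n$, such that $\sum_{j=0}^nr_j=-X_R$. One should think of $-X$ as the rescaled endowment, and of $r_j$ as the amount removed at time $s_j$. For $y\in[y_-,y_+]$, the unit prices for removing a surplus and a deficit are
\[
b_s^+(y):=\bigl(y-y_-e^{\sqrt{R-s}}\bigr)^+,\qquad b_s^-(y):=\bigl(y_+e^{-\sqrt{R-s}}-y\bigr)^+.
\]
Both vanish at $s=0$. The cost of the schedule is
\[
\Theta_r(y):=\sum_{j=0}^n\left(b^+_{s_j}(y)\,\E[r_j^+]+b^-_{s_j}(y)\,\E[r_j^-]\right).
\]

\begin{proposition}[Strong duality for the limit problem]\label{prop:duality}
For $y\in(y_-,y_+)$, we have $\Psi(y)=\inf_r\Theta_r(y)$. The function $\Psi$ is continuous on $\R$.
\end{proposition}

\begin{proof}
We first note that $\Psi(y)$ is the supremum of $\E[N_RX_R]$ over martingales with
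\begin{equation}\label{eq:tube}
-b_s^+(y)\le N_s\le b_s^-(y),\qquad s\in[0,R].
\end{equation}
Indeed, running a feasible $M$ during the last $d^2$ time units gives such an $N=M-y$. Conversely, \eqref{eq:tube} forces $N_0=0$. One of the two bounds vanishes at $R-d^2$, so $N_{R-d^2}=0$. After that time, \eqref{eq:tube} reads $y+N_s\in I_{\sqrt{R-s}}$. Averaging over the path of $X$ before $R-d^2$ gives a feasible $M$ with the same objective value.

For $N$ as in \eqref{eq:tube} and any schedule, $\E[N_RX_R]=-\sum_j\E[N_{s_j}r_j]\le\Theta_r(y)$.

For the converse, fix a grid. For $V\in L^1(\F_R^X)$, let $\Lambda(V)$ be the infimum of $\Theta_r(y)$ over adapted integrable $r_j$ with sum $-V$. This functional is sublinear, and $0\le\Lambda(V)\le\kappa\|V\|_1$. By the Hahn--Banach theorem, there is $N_R$ with $|N_R|\le\kappa$ such that $\E[N_RV]\le\Lambda(V)$ for all $V$, with equality at $X_R$. Testing with $\F^X_{s_j}$-measurable $V$ shows that $N_s:=\E[N_R\mid\F^X_s]$ satisfies \eqref{eq:tube} at the grid times. Truncating $r_0,\dots,r_{n-1}$ shows that $\Lambda(X_R)\ge\inf_r\Theta_r(y)$. Now take a weak $L^2$ limit point of $N_R$ along dyadic grids. Its martingale satisfies \eqref{eq:tube} at all dyadic times, and hence at all times. Thus $\Psi(y)\ge\inf_r\Theta_r(y)$.

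On $(y_-,y_+)$, the function $\Psi$ is therefore an infimum of continuous functions, and so upper semicontinuous. Proposition~\ref{prop:margin} gives lower semicontinuity, and Proposition~\ref{prop:bounds} gives continuity at $y_\pm$.
\end{proof}

\section{Asymptotic Analysis}\label{sec:asymptotics}

For small $\beta>0$, set
\[
L:=\log(1/\beta),\qquad h_\beta:=\frac1{2\theta^2L},\qquad\delta_\beta:=\beta\sqrt{h_\beta}=\frac{\beta}{\theta\sqrt{2\log(1/\beta)}}.
\]
Given a small time unit $h$, we place the limit problem at the end of the horizon by setting
\begin{equation}\label{eq:rescale}
t_0:=T-Rh,\qquad X_s:=-\frac{B^\perp_{t_0+sh}-B^\perp_{t_0}}{\sqrt h},\qquad s\in[0,R].
\end{equation}

\subsection{Lower Bound}

We perturb $H$ so that it puts more weight on bad endowment outcomes, without changing the value that it assigns to any trading gain. The time unit $h$ is left free, for use in Corollary~\ref{cor:strategy}.

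\begin{proposition}[Lower bound]\label{prop:lower}
Let $\varepsilon>0$. There are $\eta,h_0>0$ and, for each $q>1$, a constant $C_q$ with the following property. If $h\le h_0$, $\beta>0$, and $\varphi$ is feasible for \eqref{eq:P}, then $\Delta:=W_T^{\varphi,\beta}-W_T$ satisfies
\[
\kappa\E[H\Delta]\ge(K-\varepsilon)\beta\sqrt h-C_q\|\Delta\|_q\exp\left(-\frac{(1+\eta)(1-1/q)}{2\theta^2h}\right).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the perturbation.} Cover the compact set $\{\Psi\ge\varepsilon/2\}$ using Proposition~\ref{prop:margin} and the continuity of $\Psi$. We obtain finitely many disjoint intervals $U_i$ and martingales $N^i$ satisfying \eqref{eq:margin}, with times $s_*^i$ and a common $\nu$, such that
\[
\sum_i\one_{U_i}(y)\,\E[N_R^iX_R]\ge\Psi(y)-\varepsilon/2\qquad\text{for all }y.
\]
We stop these martingales as soon as the market begins a large move. Let
\[
\tau:=\inf\{t\ge t_0:|\log\xi_{t_0,t}|\ge\nu\}\wedge T,\qquad\bar s:=\frac{\tau-t_0}h,\qquad
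\N:=\xi_{t_0,T}\sum_i\one_{U_i}(Y_{t_0})N^i_{\bar s}.
\]
Under the measure with density $\xi_{t_0,T}$, the increments of $\widehat B$ and $B^\perp$ after $t_0$ are independent Brownian motions. The sum in $\N$ is a bounded stochastic integral against $B^\perp$ over $[t_0,T]$. Hence $\E[\N\mid\F_{t_0}]=0$, and $\N$ is orthogonal to all trading gains. Therefore
\begin{equation}\label{eq:orth}
\E[\N]=0,\qquad-\E[\N\Delta]=\beta\sqrt h\,\E[\N X_R].
\end{equation}
As $h\to0$, we have $\N-\sum_i\one_{U_i}(Y_{t_0})N_R^i\to0$ in $L^2$ and $\E[\Psi(Y_{t_0})]\to K$. Since $Y_{t_0}$ is independent of $X$, it follows that $\E[\N X_R]\ge K-\varepsilon$ for small $h$.

\emph{Step 2: the perturbation rarely leaves the kink.} Let
\[
G:=\{\N=0\}\cup\{Y_T\text{ and }Y_T+\N\text{ lie in }(y_-,y_+)\},\qquad
F:=\Bigl\{\sup_{t\in[\tau,T]}|\log\xi_{\tau,t}|>\sqrt{R-\bar s}+\nu\Bigr\}.
\]
Given $\F_\tau$, the process $\log\xi_{\tau,\cdot}$ is a Brownian motion with total variance $\theta^2(R-\bar s)h$. Its total drift has modulus at most $\nu/2$ for small $h$. With $\eta:=\nu/(2\sqrt R)$, we get, on $\{\tau<T\}$,
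\[
\P(F\mid\F_\tau)\le2\exp\left(-\frac{(\sqrt{R-\bar s}+\nu/2)^2}{2\theta^2(R-\bar s)h}\right)\le2\exp\left(-\frac{1+2\eta}{2\theta^2h}\right).
\]
If $\N\ne0$, then $Y_{t_0}\in U_i$ and $\bar s>s_*^i$ for some $i$. Outside $F$, we have $|\log\xi_{t_0,t}|\le\sqrt{R-\bar s}+2\nu$ on $[t_0,T]$. By \eqref{eq:margin} at $s=\bar s$, the whole path $Y_{t_0}\xi_{t_0,\cdot}$ and the point $Y_{t_0}\xi_{t_0,T}+\N$ then lie in $I_\nu$. Proposition~\ref{prop:tracking}, with a small enough tolerance depending on $\nu$, now gives $G^c\subset F\cup D_{t_0}$. Thus $\P(G^c)\le3\exp(-(1+2\eta)/(2\theta^2h))$ for small $h$. All moments of $\N$ are bounded uniformly in $h$, so H\"older's inequality yields
\begin{equation}\label{eq:bad}
\|\N\one_{G^c}\|_{q/(q-1)}\le C_q\exp\left(-\frac{(1+\eta)(1-1/q)}{2\theta^2h}\right).
\end{equation}

\emph{Step 3: use of feasibility.} Write $V:=W_T+\Delta$, and let $k'$ minimize \eqref{eq:RU} for $V$. If $k'>k$, then $\P(\Delta\ge k'-k)\ge\P(W_T\le k)-(1-\alpha)$. If $k'<k$, then $\P(\Delta\le k'-k)\ge1-\alpha-\P(W_T<k)$. By \eqref{eq:straddle}, $|k'-k|\le C\|\Delta\|_1$.

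By \eqref{eq:kink}, we have $\kappa H+\N\one_G\in[0,\kappa]$, and $W_T=k$ wherever $\N\one_G\ne0$. Feasibility and \eqref{eq:H} give
\begin{align*}
\lambda c&\ge-\lambda k'+\kappa\E[(k'-V)^+]
\ge-\lambda k'+\E[(\kappa H+\N\one_G)(k'-V)]\\
&=\lambda c-\kappa\E[H\Delta]+\E[\N\one_G(k'-k-\Delta)].
\end{align*}
Together with \eqref{eq:orth}, this implies
\[
\kappa\E[H\Delta]\ge\beta\sqrt h\,\E[\N X_R]-\E[\N\one_{G^c}(k'-k-\Delta)].
\]
The claim follows from \eqref{eq:bad}.
\end{proof}

\subsection{Upper Bound}

In this subsection $h=h_\beta$. Define the random convex function
\[
\chi(x):=\bigl(\tfrac12(k-W_T)-x\bigr)^+-\tfrac12(k-W_T)^++Hx.
\]
It equals $Hx^++(1-H)x^-$ on $\{W_T=k\}$. On $\{W_T<k\}$ it equals $(x-\frac12|W_T-k|)^+$, and on $\{W_T>k\}$ it equals $(-x-\frac12|W_T-k|)^+$. In particular,
\begin{equation}\label{eq:chi}
0\le\chi(x)\le|x|\one_{\{2|x|>|W_T-k|\}},\qquad\chi(x+u)\le\chi(x)+Hu^++(1-H)u^-.
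\end{equation}

\paragraph{Restoring feasibility.}
A small perturbation of $\varphi^\star$ can be made feasible by rescaling, at a total cost measured by $\chi$.

\begin{proposition}\label{prop:restore}
Let $\psi=\psi^\beta$ be predictable, with $\|\psi\|_\infty\to0$ and $\|\psi\|^2_{\mathbb F}=O(\beta^{1+\iota})$ for some $\iota\in(0,1]$. Put $\Delta_0:=\int_0^T\psi\,d\widehat B+\beta B_T^\perp$. There are numbers $z=z_\beta\to0$ such that, for small $\beta$, the strategy $\varphi:=(1-z)\varphi^\star+\psi$ is feasible for \eqref{eq:P} and
\[
J_\beta(\varphi)=p^\star(0)+\kappa\E[\chi(\Delta_0)]+o(\delta_\beta).
\]
\end{proposition}

\begin{proof}
Let
\[
z:=\frac{\E[\chi(\Delta_0)-H\Delta_0]}{(1-\alpha)(c+w_0)},\qquad k_z:=w_0+(1-z)(k-w_0).
\]
Then $z^2\le C\E[\Delta_0^2]=O(\beta^{1+\iota})$. By Assumption~\ref{ass:slack} and \eqref{eq:signs}, $\varphi\in\A$ for small $\beta$. Replacing $\frac12$ by $1-z\ge\frac12$ in the definition of $\chi$ can only decrease it. Hence
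\[
(k_z-W_T^{\varphi,\beta})^+=\bigl((1-z)(k-W_T)-\Delta_0\bigr)^+\le(1-z)(k-W_T)^++\chi(\Delta_0)-H\Delta_0.
\]
Using the threshold $k_z$ in \eqref{eq:RU}, we get
\[
\CVaR(-W_T^{\varphi,\beta})\le c-z(c+w_0)+\frac{\E[\chi(\Delta_0)-H\Delta_0]}{1-\alpha}=c.
\]
The change in terminal wealth is $\Delta=\Delta_0-z(W_T-w_0)$. By \eqref{eq:H},
\[
\kappa\E[H\Delta]=\kappa\E[H\Delta_0]+z\lambda(c+w_0)=\kappa\E[\chi(\Delta_0)].
\]
Finally, $\Rem_\beta(\varphi)\le C\|\varphi-\varphi^\star\|_{\mathbb F}^2+C\E[\Delta^2e^{C(|W_T|+|\Delta|)}]$. All exponential moments of $W_T$ and $\Delta$ are bounded uniformly in small $\beta$. By H\"older's inequality, the last expectation is $O(\E[\Delta^2]^{a})$ for every $a\in(0,1)$. Thus $\Rem_\beta(\varphi)=O(\beta^{1+\iota/2})$, and \eqref{eq:identity} completes the proof.
\end{proof}

\paragraph{Claims on rare market moves.}
Exponential claims play the role of the calls and puts of the introduction. Let $s\in[0,R)$, $0<|x|<\sqrt{R-s}$, and $0<\iota<1-x^2/(R-s)$. With $t_s:=t_0+sh$, put
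\[
m:=\frac{x}{\theta(T-t_s)},\qquad
\mathcal E_t:=\exp\left(m(\widehat B_t-\widehat B_{t_s})-\tfrac12m^2(t-t_s)\right),\quad t\in[t_s,T].
\]
Let $\Pi^{s,x}$ be the terminal value of $\mathcal E$, stopped when it reaches $\beta^{\iota-1}$. This claim costs one dollar at $t_s$. It is replicated by holding $m\mathcal E_t$ until the stopping time, a position with the sign of $x$. Define also
\[
\Omega_0:=\{|W_{t_0}-k|\le1,\ y_-/2\le Y_{t_0}\le2y_+\}.
\]

\begin{proposition}[Price of removing one dollar]\label{prop:claims}
The following hold as $\beta\to0$.
\begin{enumerate}
\item Let $U$ be an interval such that the closures of $U$ and $e^{-x}U$ lie in $(y_-,y_+)$. Then
\begin{align*}
\kappa\E[\one_U(Y_{t_0})\Pi^{s,x}H]&\le\E[\one_U(Y_{t_0})(Y_{t_0}-y_-e^x)]+o(1),\\
\kappa\E[\one_U(Y_{t_0})\Pi^{s,x}(1-H)]&\le\E[\one_U(Y_{t_0})(y_+e^x-Y_{t_0})]+o(1).
\end{align*}
\item With $x_*$ from \eqref{eq:R}, $\E[\one_{\Omega_0}\Pi^{0,x_*}H]+\E[\one_{\Omega_0}\Pi^{0,-x_*}(1-H)]=O(h)$.
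\end{enumerate}
\end{proposition}

\begin{proof}
Let $\widetilde\P$ have density $e^{-x}\mathcal E_T$. It agrees with $\P$ on $\F_{t_s}$ and gives $B$ the drift $m$ on $[t_s,T]$. Note that
\[
\tfrac12m^2(T-t_s)=\frac{x^2}{R-s}\,L<(1-\iota)L.
\]
Under $\widetilde\P$, the process $\log\mathcal E$ has total drift at most $Lx^2/(R-s)+|x|$, and its martingale part has variance at most $2L$. By Doob's inequality, it reaches $(1-\iota)L$ with probability $O(1/L)=O(h)$. By optional stopping, that event contributes $O(h)$ to $\E[\Pi^{s,x}]$. Outside it, $\Pi^{s,x}=\mathcal E_T$. Hence, uniformly over random variables $V\in[0,1]$,
\begin{equation}\label{eq:tilt}
\E[\Pi^{s,x}V]\le e^x\,\widetilde\E[V]+O(h).
\end{equation}

(i) In $\widetilde\P$-probability, the uniform distance between $\log\xi_{t_0,t}$ and $-\theta m(t-t_s)^+$ tends to zero. The latter path moves monotonically from $0$ to $-x$. For each tolerance in Proposition~\ref{prop:tracking}, the Cauchy--Schwarz inequality gives $\widetilde\P(D_{t_0})\le e^L\,\P(D_{t_0})^{1/2}\to0$. Therefore $\one_U(Y_{t_0})(Y_T-e^{-x}Y_{t_0})\to0$ in $\widetilde\P$-probability. By \eqref{eq:kink}, the same is true of $\one_U(Y_{t_0})(\kappa H-e^{-x}Y_{t_0}+y_-)$. Both inequalities follow from \eqref{eq:tilt}.

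(ii) Take $s=0$ and $x=\pm x_*$. By \eqref{eq:Y} and Doob's inequality, outside an event of $\widetilde\P$-probability $O(h)$,
\begin{equation}\label{eq:lln}
\left|\log\frac{Y_{t'}}{Y_t}+m\int_t^{t'}\vartheta\,du\right|\le\log2\quad(t_0\le t\le t'\le T),\qquad
\left|W_T-W_{t_0}-m\int_{t_0}^T\varphi^\star\,du\right|\le1.
\end{equation}
Work on $\Omega_0$, and assume \eqref{eq:lln}.

If $x=x_*$ and $H>0$, then $W_T\le k$ and $Y_T\ge y_-$. In this case $Y_t\ge Y_T/2$ on $[t_0,T]$. If $x=-x_*$ and $H<1$, then $W_T\ge k$ and $Y_T\le y_+$. In this case $Y_t\ge Y_{t_0}/2$ on $[t_0,T]$. In both cases $Y\ge y_-/4$, so $\theta\le\vartheta+C_0\varphi^\star$. In both cases \eqref{eq:lln} also gives
\[
|m|\int_{t_0}^T\vartheta\,du\le\log\frac{4y_+}{y_-},\qquad|m|\int_{t_0}^T\varphi^\star\,du\le2.
\]
Then $x_*=|m|\theta(T-t_0)\le\log(4y_+/y_-)+2C_0$, contradicting \eqref{eq:R}. Thus $H=0$ when $x=x_*$, and $H=1$ when $x=-x_*$. We conclude by \eqref{eq:tilt}.
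\end{proof}

\paragraph{Implementing a schedule.}
We now combine these claims according to the limit problem.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $\varepsilon>0$. For small $\beta$, there is a feasible strategy $\varphi\ge0$ with $J_\beta(\varphi)\le p^\star(0)+(K+\varepsilon)\delta_\beta+o(\delta_\beta)$.
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many plans.} A \emph{plan} is a schedule together with numbers $x_j^-<0<x_j^+$ of modulus less than $\sqrt{R-s_j}$, for $0<j<n$. We put $x_0^\pm:=\pm x_*$ and $x_n^\pm:=0$, and attach to the plan the affine function
\[
\Theta(y):=\sum_{j=1}^n\left((y-y_-e^{x_j^+})\,\E[r_j^+]+(y_+e^{x_j^-}-y)\,\E[r_j^-]\right).
\]
Every $y\in[y_-,y_+]$ has a plan with $\Theta(y)<\Psi(y)+\varepsilon$. For interior $y$, use Proposition~\ref{prop:duality}. Take $x_j^+$ slightly below $\min\{\sqrt{R-s_j},\log(y/y_-)\}$, and $-x_j^-$ slightly below $\min\{\sqrt{R-s_j},\log(y_+/y)\}$. For $y=y_-$, take $n=1$ and let $r_0$ be a large negative constant. For $y=y_+$, take $n=1$ and let $r_0$ be a large positive constant.

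By continuity and compactness, we can partition $(0,\infty)$ into finitely many intervals $U_i$, each with a plan whose function $\Theta_i$ satisfies
\begin{equation}\label{eq:plans}
\Theta_i\le\Psi+\varepsilon\quad\text{on }\overline{U_i}\cap[y_-,y_+].
\end{equation}
We can arrange that the two outer intervals have $n=1$, and that every inner interval meets the hypothesis of Proposition~\ref{prop:claims}(i) for each of its $x_j^\pm$ with $0<j<n$. Fix one $\iota>0$ that is admissible for all the pairs $(s_j,x_j^\pm)$ with $j<n$.

\emph{Step 2: the strategy.} Outside $\Omega_0$, let $\psi=0$. On $\Omega_0\cap\{Y_{t_0}\in U_i\}$, follow the $i$th plan with $X$ from \eqref{eq:rescale}. Put $\bar B:=B^\perp_{t_0}\one_{\{|B^\perp_{t_0}|\le L\}}$ and
\[
u_0:=\beta\bar B+\delta_\beta r_0,\qquad u_j:=\delta_\beta r_j\quad(0<j<n).
\]
At time $t_{s_j}$, $j<n$, buy $u_j^+$ units of $\Pi_j^\uparrow:=\Pi^{s_j,x_j^+}$ and sell $u_j^-$ units of $\Pi_j^\downarrow:=\Pi^{s_j,x_j^-}$, against cash. Let $\psi$ be the sum of the replicating positions. Then $\psi\ge0$.

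We have $|u_j|\le C\beta L$, $|m|\le CL$ and $\E[\mathcal E_t]\le C$. Therefore $\|\psi\|_\infty\le CL^2\beta^\iota$ and $\E\int_0^T\psi\,dt\le C\beta L$. It follows that $\|\psi\|^2_{\mathbb F}=O(\beta^{1+\iota/2})$, and Proposition~\ref{prop:restore} applies. It remains to bound $\E[\chi(\Delta_0)]$.

\emph{Step 3: the cost outside $\Omega_0$.} Choose $\varepsilon_0\in(0,1/2)$ so small that $|W_T-k|\le\varepsilon_0$ implies $y_-/\sqrt2\le Y_T\le\sqrt2y_+$. On $\Omega_0^c\cap\{|W_T-k|\le\varepsilon_0\}$, either $|W_T-W_{t_0}|\ge1/2$ or $|\log(Y_T/Y_{t_0})|\ge\log\sqrt2$. This event has probability $O(h)$ and is independent of $B^\perp$. As $\Delta_0=\beta B_T^\perp$ on $\Omega_0^c$, \eqref{eq:chi} gives $\E[\one_{\Omega_0^c}\chi(\Delta_0)]=O(\beta h)=o(\delta_\beta)$.

\emph{Step 4: the cost on $\Omega_0$.} Since $\beta B_T^\perp=\beta B^\perp_{t_0}+\delta_\beta\sum_{j\le n}r_j$,
\[
\Delta_0=\delta_\beta r_n+\sum_{j<n}\bigl(u_j^+\Pi_j^\uparrow-u_j^-\Pi_j^\downarrow\bigr)+\beta(B^\perp_{t_0}-\bar B).
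\]
By \eqref{eq:chi},
\[
\chi(\Delta_0)\le\chi(\delta_\beta r_n)+\sum_{j<n}\bigl(u_j^+\Pi_j^\uparrow H+u_j^-\Pi_j^\downarrow(1-H)\bigr)+\beta|B^\perp_{t_0}-\bar B|.
\]
The last term has expectation $o(\delta_\beta)$. For each plan, the amounts $u_j$ and $r_n$ are functions of $B^\perp$, whereas the claims, $H$, $W$ and $Y$ are functions of $B$. Expectations therefore factorize.

By Proposition~\ref{prop:claims}(ii), the terms with $j=0$ contribute $O(\beta h)$. Terms with $0<j<n$ occur only for inner intervals, and Proposition~\ref{prop:claims}(i) bounds them. In those bounds we may replace $Y_{t_0}$ by $Y_T$ in the affine factor and insert $\one_{\{W_T=k\}}$, with error $o(1)$. This follows from $Y_{t_0}\to Y_T$ and \eqref{eq:kink}. Finally,
\[
\frac{\kappa\chi(\delta_\beta r_n)}{\delta_\beta}\le\one_{\{W_T=k\}}\bigl((Y_T-y_-)r_n^++(y_+-Y_T)r_n^-\bigr)+\kappa|r_n|\one_{\{0<|W_T-k|<2\delta_\beta|r_n|\}}.
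\]
For each plan, the joint law of $(r_n,W_T)$ does not depend on $\beta$, so the last term has expectation $o(1)$. Altogether,
\[
\frac{\kappa\E[\chi(\Delta_0)]}{\delta_\beta}\le\sum_i\E\bigl[\one_{U_i}(Y_{t_0})\one_{\{W_T=k\}}\Theta_i(Y_T)\bigr]+o(1).
\]
Almost surely, for small $\beta$, $Y_{t_0}\in U_i$ implies $Y_T\in\overline{U_i}$. By \eqref{eq:plans} and the reverse Fatou lemma, the upper limit of the right side is at most $K+\varepsilon$.
\end{proof}

\subsection{Sharp Cost and Response of the Optimizer}

\begin{theorem}[Cost of a small nontraded risk]\label{thm:main}
Suppose that Assumptions~\ref{ass:cost}, \ref{ass:binding} and~\ref{ass:slack} hold, and let $\Psi$ be given by \eqref{eq:Psi}. Then
\[
\lim_{\beta\downarrow0}\frac{\theta\sqrt{2\log(1/\beta)}}{\beta}\,\bigl(p^\star(\beta)-p^\star(0)\bigr)=\E[\Psi(Y_T)]\in(0,\infty).
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:upper} shows that the upper limit is at most $K$. For the lower limit, apply Proposition~\ref{prop:lower} with $h=h_\beta$ and with $q$ so large that $(1+\eta)(1-1/q)>1$. The norm $\|\Delta\|_q$ is bounded uniformly over $\varphi\in\A$ and $\beta\le1$. The error term is therefore $O(\beta^{(1+\eta)(1-1/q)})=o(\delta_\beta)$. By \eqref{eq:identity}, uniformly over feasible $\varphi$,
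\begin{equation}\label{eq:withrem}
J_\beta(\varphi)-p^\star(0)\ge\Rem_\beta(\varphi)+(K-\varepsilon)\delta_\beta-o(\delta_\beta).
\end{equation}
Since $\Rem_\beta\ge0$ and $\varepsilon$ is arbitrary, the limit is $K$. It is positive and finite by Proposition~\ref{prop:bounds}.
\end{proof}

\begin{remark}[Short sales and risk budgets]
Both $\varphi^\star$ and the strategies of Proposition~\ref{prop:upper} are nonnegative. The theorem therefore holds, with the same constant, when short sales are prohibited.

The cost can also be expressed as a risk budget. If the limit in \eqref{eq:P} is raised to $c+v\delta_\beta$, the limit in the theorem becomes $K-\lambda v$. To see this, replace $\lambda c$ by $\lambda(c+v\delta_\beta)$ at the start of the chain in Step~3 of Proposition~\ref{prop:lower}, and subtract $v\delta_\beta/(c+w_0)$ from $z$ in Proposition~\ref{prop:restore}. The extra CVaR budget that compensates for the endowment is thus asymptotic to $K\delta_\beta/\lambda$.
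\end{remark}

Knowing the exact constant lets us bound the response of the optimizer from below. A smaller response would allow a longer time unit in Proposition~\ref{prop:lower}, and hence a larger constant.

\begin{corollary}[Square-root response]\label{cor:strategy}
Under the assumptions of Theorem~\ref{thm:main}, let $\varphi^\beta$ be optimal for \eqref{eq:P}, and put $\Delta_\beta:=W_T^{\varphi^\beta,\beta}-W_T$. Then $\E|\Delta_\beta|^q\ge\beta^{1+o(1)}$ for every $q>1$. If $f''>0$ on $A$, as for the linear--quadratic criterion, then
\[
\|\varphi^\beta-\varphi^\star\|_{\mathbb F}=\beta^{1/2+o(1)},\qquad\E|\Delta_\beta|^q=\beta^{1+o(1)}\quad\text{for every }q\ge2.
\]
\end{corollary}

\begin{proof}
Suppose that $\|\Delta_\beta\|_q\le\beta^{1/q+\iota}$ along a sequence $\beta\to0$, for some $\iota\in(0,1)$. Apply Proposition~\ref{prop:lower} with $h=h_\beta/(1-\iota)$. Its error term is at most
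\[
C_q\,\beta^{1/q+\iota+(1-\iota)(1-1/q)}=C_q\,\beta^{1+\iota/q}=o(\delta_\beta).
\]
Along the sequence, \eqref{eq:identity} then gives $\liminf(p^\star(\beta)-p^\star(0))/\delta_\beta\ge K/\sqrt{1-\iota}>K$. This contradicts Theorem~\ref{thm:main} and proves the first claim.

By \eqref{eq:withrem} and Theorem~\ref{thm:main}, $\Rem_\beta(\varphi^\beta)=o(\delta_\beta)$. If $f''>0$ on $A$, this gives $\|\varphi^\beta-\varphi^\star\|_{\mathbb F}^2=o(\delta_\beta)$. For $q\ge2$, the Burkholder--Davis--Gundy inequality and the boundedness of $A$ yield
\[
\E|\Delta_\beta|^q\le C_q\left(\|\varphi^\beta-\varphi^\star\|^2_{\mathbb F}+\beta^q\right).
\]
Combining these bounds with the first claim proves both equalities.
\end{proof}

\section{Delayed Valuation of the Endowment}\label{sec:delay}

The strategies above react to the endowment until just before maturity, but nontraded positions are often valued only periodically. Fix $\ell\in(0,T]$, and let $\mathbb G=\{\mathcal G_t\}$ be generated by $B$ and $B^\perp_{\cdot\wedge(T-\ell)}$. Let $p_\ell^\star(\beta)$ be the value of \eqref{eq:P} over $\mathbb G$-predictable strategies. The case $\ell=T$ describes an investor who never observes the endowment.

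\begin{theorem}[First-order cost under delay]\label{thm:delay}
Under the assumptions of Theorem~\ref{thm:main},
\[
\lim_{\beta\downarrow0}\frac{p^\star_\ell(\beta)-p^\star(0)}\beta=\kappa\sqrt\ell\;\E[\Gamma(H)]>0.
\]
\end{theorem}

\begin{proof}
Positivity follows from Proposition~\ref{prop:atom}. The variable $\Xi:=(B_T^\perp-B^\perp_{T-\ell})/\sqrt\ell$ is standard normal and independent of $\mathcal G_T$.

For the lower bound, let $H':=\one_{\{\Phi(\Xi)\le H\}}$. Then $\E[H'\mid\mathcal G_T]=H$ and $\E[H'\Xi]=-\E[\Gamma(H)]$. If $\varphi$ is feasible and $\mathbb G$-predictable, then $W_T^{\varphi,\beta}-\beta\sqrt\ell\,\Xi$ is $\mathcal G_T$-measurable. By \eqref{eq:RU} and \eqref{eq:H},
\[
\lambda c\ge-\kappa\E[H'W_T^{\varphi,\beta}]=\lambda c-\kappa\E[H\Delta]+\kappa\beta\sqrt\ell\,\E[\Gamma(H)].
\]
Together with \eqref{eq:identity}, this proves the lower bound for every $\beta>0$.

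For the upper bound, let $\psi$ be bounded and $\mathbb G$-predictable, and put $\zeta:=\int_0^T\psi\,d\widehat B+B^\perp_{T-\ell}$. Apply Proposition~\ref{prop:restore} to $\beta\psi$. By \eqref{eq:chi} and dominated convergence, the upper limit is at most
\[
\kappa\,\E\left[\one_{\{W_T=k\}}\left(H(\zeta+\sqrt\ell\,\Xi)^++(1-H)(\zeta+\sqrt\ell\,\Xi)^-\right)\right].
\]
Over all $\zeta\in L^2(\mathcal G_T)$, the infimum of this expression is $\kappa\sqrt\ell\,\E[\Gamma(H)]$. It is approached by truncations of $-\sqrt\ell\,\Phi^{-1}(H)$. It thus suffices to show that the gains $\int_0^T\psi\,d\widehat B$, restricted to $\{W_T=k\}$, are dense among the elements of $L^2(\mathcal G_T)$ supported on that event.

Let $V$ be such an element, orthogonal to all these gains, and put $V_t:=\E[V\mid\mathcal G_t]$. As in \eqref{eq:pairing}, orthogonality gives $dV_t=-\theta V_t\,dB_t$ on $[T-\ell,T]$. Hence $V=V_{T-\ell}\,\xi_{T-\ell,T}$. By Proposition~\ref{prop:atom}, $V$ vanishes with positive conditional probability given $\mathcal G_{T-\ell}$. Therefore $V_{T-\ell}=0$ and $V=0$.
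\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under a binding CVaR limit, a small nontraded risk costs much more than its variance suggests. The limit creates an atom of wealth at the Value-at-Risk, and an investor who cannot follow the endowment to maturity bears a first-order cost there. One who can follow it shifts the shocks onto rare market events and saves a factor of order $\sqrt{\log(1/\beta)}$, and no admissible strategy saves more. The shift shows up as a square-root response of the optimal strategy.

The results are asymptotic and the relevant scale is logarithmic, so we make no claim about their numerical accuracy at a given calibration. The function $\Psi$ is characterized and bounded, but not computed in closed form. We have not treated stochastic market coefficients, active upper position limits, or price impact.

\end{document}
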